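\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\ub}{\overline{v}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}

\title{Dimension-Free Price Experimentation\\ for Regular Substitutes with Bounded Elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} A seller of $d$ substitutable products learns about demand by posting price vectors and observing conversion rates. Demand is nonparametric, comes from quasi-linear utility maximization, and is regular: revenue is concave in the conversion rates. How many experiments does she need to earn a fraction $1-\epsilon$ of the optimal revenue?
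\textbf{Methodology/results:} Suppose she knows a price ceiling that leaves buyers negligible surplus, and that own-price elasticities, measured relative to this ceiling, are at most $K$. Then $O(K\log(2K)/\epsilon^4)$ experiments suffice, \emph{whatever the number of products}. A $d$-free bound also holds under a weaker elasticity condition that lets demand vanish. Under that condition, for bounded values, fixed small $\epsilon$, and optimal revenue at least a fixed small fraction of the ceiling, the worst-case number of experiments is $\min\{d,K\}$ up to a logarithmic factor. The upper bounds rest on one inequality: raising prices until every product loses the same fraction of its sales yields a linear upper bound on the entire revenue surface.
\textbf{Managerial implications:} Under these assumptions, near-optimal prices can be found without estimating any cross-price effect. It suffices to alternate such price increases with a uniform percentage discount. The rule tolerates sampling noise and, under the stronger elasticity condition, extends to capacity constraints.
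\end{abstract}

\section{Introduction}

Price changes are costly, so firms want to learn from as few of them as possible. For a single product, \citet{BBM} quantify what exact conversion rates at a few prices are worth. They find that regularity of the value distribution makes experimentation fast: a handful of prices can certify $99\%$ of the optimal revenue.

Most firms sell many products that compete for the same buyers. An experiment is then a price list, and its outcome is a vector of conversion rates. Even an unrestricted linear demand model for $d$ products takes $d+1$ price lists to identify. Regularity has a standard counterpart here, concavity of revenue in the conversion rates \citep{GvR}. But the seller controls prices, and she does not know which prices produce which conversion rates.

We show that revenue maximization can nevertheless remain fast. In a regular market of substitutes with bounded own-price elasticities, the number of experiments does not depend on the number of products.

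\subsection{Main Contributions}

\noindent\textbf{An upper envelope in any dimension.} Start from any prices and raise them until each product has lost a fraction $h$ of its sales. We call the result a \emph{lift}. Theorem~\ref{thm:envelope} shows that in a regular market of substitutes, an approximate lift gives a linear upper bound on revenue at all conversion rates. No differentiability is needed. If each lift is followed by a uniform discount of $h$, the slopes of these bounds telescope. The number of cycles needed is therefore independent of $d$.

\smallskip\noindent\textbf{A number of experiments independent of $d$.} With a known price ceiling and an elasticity bound $K$, a lift can be found by raising, tick by tick, all the prices of products that sell too much. The resulting policy uses $O(K\log(2K)/\epsilon^4)$ experiments (Theorem~\ref{thm:main}). It needs no sparsity, strong concavity, invertibility of demand, or lower bound on market shares.

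\smallskip\noindent\textbf{The role of elasticity.} With bounded values but no elasticity bound, $\min\{d/\epsilon^2,d^2\}$ experiments suffice, up to logarithms in $d$, $1/\epsilon$ and the ratio of the ceiling to the optimal revenue (Theorem~\ref{thm:general}). Under the weaker form of our elasticity condition, $\Omega(\min\{d,K/\log K\})$ experiments are necessary to reach $90\%$ of the optimum, even with randomization (Theorem~\ref{thm:lower}). For that class, this settles the joint dependence on $d$ and $K$ up to one logarithm. We do not claim that the exponents of $\epsilon$ are optimal.

\smallskip\noindent\textbf{Noise and capacities.} Section~\ref{sec:ext} keeps the number of price lists independent of $d$ when conversion rates are estimated from samples. It does the same when products share limited resources, with exact rates and the stronger elasticity condition.

\subsection{Literature Review}

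Our feedback model and revenue ratio follow \citet{ABB} and \citet{BBM}, who treat one product. \citet{PSTW} and \citet{TWZ} count individual purchase decisions for one product. \citet{TW} consider several items with independent values that can be queried separately.

The closest work on many products is \citet{RUW}, who also observe aggregate demand at posted prices and exploit concavity in quantities. They induce a target bundle by solving a convex dual problem, and call this routine $\widetilde O(d^{4.5})$ times inside a zeroth-order method. They assume strongly concave utility, and homogeneous utility in their pricing application. We borrow the dual step. Our model excludes complements, which theirs allows, but needs neither assumption, and the number of dual steps does not depend on $d$. \citet{JMT} give faster methods for welfare, and bounds linear in $d$ for revenue with separable valuations.

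In blind network revenue management \citep{BZ}, \citet{MW} obtain regret $\widetilde O(d^{3.25}\sqrt T)$ over $T$ periods. They assume smooth demand with a well-conditioned Jacobian and strongly concave revenue, but not utility maximization. \citet{SXZ} study limits on the number of price switches. We count price lists and do not study regret. \citet{LRSTZ} show that logarithmically many experiments identify a \emph{sparse} elasticity matrix, and \citet{YMZ} identify nests from logarithmically many assortments. We know of no earlier bound independent of $d$ for nonparametric regular demand with cross-price effects.

Several of our tools are classical. Equiproportional reduction of quantities goes back to \citet{Ramsey}; see \citet{AV} for its role in monopoly pricing. With exact lifts and smooth demand, our cycle is a difference-of-convex iteration, which is known to be a Bregman gradient method \citep{FFS,LFN}. Here the mirror map is the buyers' unknown utility, so the market performs the mirror step. The ascending routine is in the tradition of \citet{KC} and \citet{CF}, and our treatment of capacities follows the primal--dual approach of \citet{BKS}.

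\section{Problem Formulation}\label{sec:model}

Let $\Delta=\{q\in\RR^d_+:\sum_iq_i\le1\}$ and let $\one$ be the all-ones vector. Vector inequalities, minima $\wedge$ and maxima $\vee$ are coordinatewise, and $[p,p']=\{r:p\le r\le p'\}$.

\smallskip\noindent\textbf{Markets.} The leading case is a buyer with arbitrarily correlated, integrable values $v_1,\dots,v_d$ who buys at most one product. Her expected surplus is
\begin{equation}\label{eq:rum}
V(p)=\mathbb E\max\{0,v_1-p_1,\dots,v_d-p_d\}.
\end{equation}
We use only the following properties. A \emph{market} is a convex function $V:\RR^d\to\RR$ such that $\inf V=0$, $-\partial V(p)\subseteq\Delta$ for all $p$, and $(p_0,p)\mapsto V(p-p_0\one)$ is submodular. The last property is $L^\natural$-convexity \citep{Murota}. It says that the products and the no-purchase option are substitutes, and it holds in \eqref{eq:rum} because a maximum of coordinates is submodular.

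The conversion rates at $p$ are a vector $D(p)\in-\partial V(p)$, with ties broken arbitrarily. Thus $V$ is non-increasing, and
\begin{align}
V(r)&\ge V(p)-D(p)\cdot(r-p),\label{eq:sub}\\
V(p\wedge r)+V(p\vee r)&\le V(p)+V(r).\label{eq:lattice}
\end{align}
If $V$ is differentiable, submodularity also gives
\begin{equation}\label{eq:mono}
D_i(p+se_j)\ge D_i(p)\quad\text{and}\quad D_i(p-s\one)\ge D_i(p)\qquad(j\ne i,\ s\ge0).
\end{equation}

\noindent\textbf{Experiments and performance.} The seller does not know $V$. In an \emph{experiment} she posts $p\ge0$ and observes $D(p)$. She chooses experiments adaptively and then commits to a price vector. Revenue is $\Rev(p)=p\cdot D(p)$, and we assume that $\opt=\sup_{p\ge0}\Rev(p)$ is positive and finite.

\smallskip\noindent\textbf{Regularity.} Define gross utility and revenue as functions of the conversion rates by
\[
U(q)=\inf_{r\in\RR^d}\{V(r)+r\cdot q\},\qquad R(q)=\lim_{t\uparrow1}\frac{U(q)-U(tq)}{1-t}.
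\]
The function $U$ is concave and upper semicontinuous, with $U(0)=0$. Where it is differentiable, $\nabla U$ is the inverse demand and $R(q)=q\cdot\nabla U(q)$. If $q=D(p)$, then $U(q)=V(p)+p\cdot q$ by \eqref{eq:sub}, and so
\begin{equation}\label{eq:chord}
\Rev(p)\le R(q)\le\frac{U(q)-U(tq)}{1-t}\qquad(0\le t<1).
\end{equation}

\begin{definition}
A market is \emph{regular} if there is a convex set $Q\subseteq\Delta$, containing $0$ and every $D(p)$ with $p\ge0$, on which $U$ and $R$ are finite and $R$ is concave.
\end{definition}

For $d=1$ this is the usual concavity of the revenue curve. Two nonparametric families illustrate the general case. In the vertical model, $v_i=\alpha_i+\gamma_ix$, where $\gamma_1\ge\dots\ge\gamma_d\ge\gamma_{d+1}=0$ and $x$ has a concave revenue curve $R_1$. It is regular because
\[
R(q)=\alpha\cdot q+\textstyle\sum_k(\gamma_k-\gamma_{k+1})R_1(q_1+\dots+q_k).
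\]
In the separable model \citep[see][]{YNTC}, $U(q)=\sum_{i=0}^du_i(q_i)$ with $q_0=1-\sum_{i\ge1}q_i$ and each $u_i$ concave. It is regular when $xu_i'(x)$, $i\ge1$, and $(x-1)u_0'(x)$ are concave. This includes the multinomial logit model.

\smallskip\noindent\textbf{Price range and elasticity.} Fix $\epsilon\in(0,1)$. We call $\ub>0$ an \emph{$\epsilon$-ceiling} if $V(\ub\one)\le\frac18(\epsilon/12)^4\,\opt$. The market is \emph{bounded} by $\ub$ if $V(\ub\one)=0$; in \eqref{eq:rum} this means that values are at most $\ub$.

\begin{definition}
Let $K\ge1$ and $b\in\Delta$. A market is \emph{$(K,b)$-elastic} if $V$ is differentiable and
\[
D_i(p)-D_i(p+se_i)\le\frac{Ks}{\ub}\,\bigl(D_i(p)+b_i\bigr)\qquad\text{for all }i,\ p\in[0,\ub]^d,\ s\ge0.
\]
\end{definition}

With $b=0$, raising a price by $1\%$ of the ceiling costs that product at most $K\%$ of its sales. Allowing $b\ne0$ weakens the condition and lets demand reach zero. For example, a logit market has $V(p)=\sigma\ln(1+\sum_iw_ie^{-p_i/\sigma})$ and is $(\ub/\sigma,0)$-elastic. If $W=\sum_iw_i$ denotes the odds of a purchase at zero prices, then $\opt\ge\sigma W/(e+W)$. Hence there is an $\epsilon$-ceiling with $K=O(\log((e+W)/\epsilon))$, whatever $d$ is.

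Some results assume $\opt\ge\ub/H$ for a number $H\ge1$. The seller knows the parameters $\ub,K,b,H$ that appear in a statement. Constants in $O(\cdot)$ are absolute.

\section{Reduction to Proportional Lifts}\label{sec:reduction}

Fix $h\in(0,1/8]$ and write $\theta=1-h$.

\subsection{An Upper Envelope for Revenue}

Prices that induce conversion rates $z$ are minimizers of $V(r)+z\cdot r$. Given $p$, we would like prices that induce $\theta D(p)$. An approximate minimizer is not enough, since it may badly overprice a product that now sells little but matters at the optimum. We therefore control the two directions of error separately.

\begin{definition}\label{def:lift}
Let $p\ge0$, $q=D(p)$, $\lambda\in(0,1/8]$ and $\eta,\delta\ge0$. A vector $p'\ge p$ is a \emph{$(\lambda,\eta,\delta)$-lift} of $p$ if both conditions below hold.
\begin{itemize}
\item[(L1)] \emph{Not too high.} For some $\xi>0$ and $z=\theta q+\xi\one$, we have $V(p')+z\cdot p'\le V(r)+z\cdot r+\xi\eta$ for all $r\in[p,p']$.
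\item[(L2)] \emph{Not too low.} For some $t\in[\theta,\theta+\lambda h]$ and some $p^-\le p'$, we have $V(p^-)+tq\cdot p^-\le U(tq)+\delta$.
\end{itemize}
\end{definition}

\begin{theorem}[Envelope]\label{thm:envelope}
In a regular market, let $p'$ be a $(\lambda,\eta,\delta)$-lift of $p$. Then for every $p^*\ge0$,
\begin{equation}\label{eq:envelope}
h\,\Rev(p^*)\le(1+8\lambda)\bigl(V(p)-V(p')\bigr)+(p-\theta p')\cdot D(p^*)+\eta+\frac{4\delta}{\lambda h}.
\end{equation}
\end{theorem}

The idea is to replace $hR$ by
\[
C(x)=U(x)-U(\theta x)=\int_\theta^1R(tx)\,\frac{dt}{t},
\]
which inherits concavity from $R$. In a smooth market with an exact lift, $\nabla C(q)=p-\theta p'$. The seller thus reads all $d$ marginal revenues from two price lists. The proof in Appendix~\ref{app:reduction} extends this to ties, unsold products and inexact lifts.

\subsection{Lift-and-Discount Cycles}

If the next price vector is $\theta p'$, the slope in \eqref{eq:envelope} is the difference between consecutive price vectors. Summing over cycles removes the unknown vector $D(p^*)$.

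\begin{proposition}\label{prop:cycle}
In a regular market, let $p^0=0$ and $p^{k+1}=\theta\tilde p^k$, where $\tilde p^k$ is a $(\lambda,\eta,\delta)$-lift of $p^k$. Suppose $\lambda\le h$ and $\eta+4\delta/(\lambda h)\le h^2\opt$. If $T\ge V(0)/(h^2\opt)$, then
\[
\frac1T\sum_{k=1}^T\Rev(p^k)\ge(1-11h)\,\opt.
\]
\end{proposition}

The number of cycles depends on the ratio of welfare to revenue, which is only logarithmic.

\begin{lemma}\label{lem:welfare}
Let $\ub$ be an $\epsilon$-ceiling. If $\opt\ge\ub/H$, then $V(0)\le(2+\ln H)\opt$. If the market is $(K,0)$-elastic, then $V(0)\le(5+\ln K)\opt$.
\end{lemma}

\section{A Dimension-Free Experimentation Policy}\label{sec:policy}

It remains to find lifts. Let $a=h^2/7$. The routine below has a tick size $s>0$ and an allowance vector $\beta\ge0$. We write $\widehat D$ for measured conversion rates; until Section~\ref{sec:ext}, $\widehat D=D$.

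\begin{quote}
\textbf{Ascend$(p)$.} Experiment at $p$, record $\hat q=\widehat D(p)$, and set $r=p$. Repeat $\lceil\ub/s\rceil$ times: experiment at $r$, and for every $i$ with
\[
\widehat D_i(r)>(\theta+4a)\hat q_i+4\beta_i,
\]
replace $r_i$ by $\min\{r_i+s,\ub\}$. Return $r$.
\end{quote}

\begin{proposition}\label{prop:ascend}
Let $V$ be differentiable. Suppose that for all $i$, $r\in[0,\ub]^d$ and $s'\in[0,s]$,
\begin{equation}\label{eq:tick}
D_i(r+s'e_i)\ge(1-a)D_i(r)-\beta_i,
\end{equation}
and that every measurement satisfies
\begin{equation}\label{eq:noise}
|\widehat D_i(r)-D_i(r)|\le aD_i(r)+\beta_i.
\end{equation}
Then for $p\in[0,\ub]^d$ and every $\zeta>0$, Ascend$(p)$ returns an $(h,0,\delta)$-lift of $p$ with $\delta=V(\ub\one)+8\ub\|\beta\|_1+\zeta$.
\end{proposition}

Raising one price sends buyers to other products, so a process run until no product sells too much could take $d\ub/s$ rounds by the obvious bound. We stop after $\lceil\ub/s\rceil$ rounds. This is enough because the \emph{largest} shortfall from a suitable vector $p^-$ falls by a full tick in every round.

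The policy runs the cycles of Proposition~\ref{prop:cycle} with $h=\epsilon/12$, using Ascend for the lifts. It commits to the $p^k$ with the highest measured revenue.

\begin{theorem}[Dimension-free experimentation]\label{thm:main}
Consider a regular, $(K,b)$-elastic market with $\epsilon$-ceiling $\ub$. For suitable $s,\beta,T$, the policy returns $p$ with $\Rev(p)\ge(1-\epsilon)\opt$ after
\begin{itemize}
\item[(i)] $O\bigl(K\log(2K)/\epsilon^4\bigr)$ experiments, if $b=0$;
\item[(ii)] $O\bigl(KH\log(2H)/\epsilon^6\bigr)$ experiments, for any $b\in\Delta$, if $\opt\ge\ub/H$.
\end{itemize}
\end{theorem}

The policy is deterministic and does $O(d)$ arithmetic per experiment. Each price is updated from that product's own sales alone.

\section{The Role of Elasticity}\label{sec:elasticity}

\subsection{Markets with No Elasticity Bound}

Without an elasticity bound, a single tick can move all the demand. Lifts can then be computed by cutting planes. Theorem~\ref{thm:envelope} also supplies cuts in the space of conversion rates, which gives a polylogarithmic dependence on $1/\epsilon$.

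\begin{theorem}\label{thm:general}
Consider a regular market bounded by $\ub$, with $\opt\ge\ub/H$, and let $L=\log(2dH/\epsilon)$. A deterministic policy finds $p$ with $\Rev(p)\ge(1-\epsilon)\opt$ after
\[
O\bigl(\min\{dL\log(2H)/\epsilon^2,\ d^2L^2\}\bigr)\quad\text{experiments.}
\]
\end{theorem}

This theorem counts experiments only. Its proof uses exact centroids, and we make no claim about running time.

\subsection{Lower Bounds}

Linear dependence on $d$ is unavoidable here, even in the vertical model. Let $x$ be uniform on $[0,1]$. Suppose $d-1$ premium products have value $1+x$, and one basic product, with a uniformly random label, has value $1$. Ties go to the lowest label. Premium sales alone earn at most $1$. Pricing the basic product just below $1$ and the others at $3/2$ earns nearly $5/4$.

Unless the basic product is the lowest-labeled cheapest one, demand is exactly what it would be if all products were premium. So $N$ experiments and a final price find the basic product with probability at most $(N+1)/d$. An expected ratio of $0.9$ then requires $N\ge d/2-1$.

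A smoothed version of this example shows that the dependence on $K$ in Theorem~\ref{thm:main}(ii) is nearly optimal. It uses markets in the general sense of Section~\ref{sec:model}.

\begin{theorem}\label{thm:lower}
Let $2\le n\le d$ and $K\ge600\,n\ln(1+n)$. There are a vector $b\in\Delta$ and a family of regular $(K,b)$-elastic markets, bounded by $\ub=3$ and with $\opt\ge1$, with the following property. Any randomized policy that uses at most $N$ experiments and earns at least $0.9\,\opt$ in expectation on each of them has $N\ge n/14-1$.
\end{theorem}

Theorems~\ref{thm:main}(ii), \ref{thm:general} and~\ref{thm:lower} together give the following.

\begin{corollary}
Fix $\epsilon\le1/10$ and $H\ge3$. Consider the regular $(K,b)$-elastic markets bounded by $\ub$ with $\opt\ge\ub/H$. Let $N^*(d,K)$ be the number of experiments needed to guarantee an expected ratio of $1-\epsilon$ on this class, for the worst $b\in\Delta$. Then
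\[
c\min\{d,\ K/\log(2K)\}-1\le N^*(d,K)\le C\min\{d\log(2d),\ K\},
\]
where $c>0$ is absolute and $C$ depends only on $\epsilon$ and $H$.
\end{corollary}

\section{Handling Noisy Conversion Rates and Limited Capacity}\label{sec:ext}

\noindent\textbf{Noisy observations.} Suppose each price list is shown to $M$ independent buyers, each of whom buys product $i$ with probability $D_i(p)$. Let $\widehat D$ be the empirical conversion rates. Each experiment must now last longer as $d$ grows, but no more price lists are needed.

\begin{proposition}\label{prop:noise}
Assume the hypotheses of Theorem~\ref{thm:main}(i) or (ii), and $\opt\ge\ub/H$. Let $N$ be the number of experiments there, and let $\pi\in(0,1)$. With $M=O(dH\epsilon^{-6}\log(2dN/\pi))$ buyers per experiment, $N$ experiments achieve the same guarantee with probability at least $1-\pi$.
\end{proposition}

\noindent\textbf{Shared resources.} Suppose there are $J$ resources, each with one unit of capacity per arriving buyer. A sale of product $i$ uses a known amount $A_{ji}\in[0,\rho]$ of resource $j$, where $\rho\ge1$. A \emph{plan} is a distribution over price vectors and the option of selling nothing. It is feasible if its mean conversion rates $y$ satisfy $Ay\le\one$. Let $\opt_A$ be the supremum of expected revenue over feasible plans. This is the fluid problem of network revenue management. Only the final plan has to be feasible.

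\begin{proposition}\label{prop:capacity}
Consider a regular $(K,0)$-elastic market with exact feedback. Suppose the seller knows $B>0$ with $\opt_A\le B\le\ub/\rho$ and $V(\ub\one)\le\frac18(\epsilon/12)^4B$. Then she can find a feasible plan with revenue at least $\opt_A-\epsilon B$ after
\[
O\bigl(K(\ub/B+\rho^2\log(2J))/\epsilon^4\bigr)\quad\text{experiments.}
\]
\end{proposition}

\section{Conclusion}

In regular markets of substitutes with a known price ceiling, the number of price experiments can be bounded in terms of elasticity instead of the number of products. The reason is that a proportional reduction of sales reveals every marginal revenue at once.

Three questions remain. The constants and the powers of $1/\epsilon$ in Theorem~\ref{thm:main} are too large for direct use, and the best $d$-free rate is unknown. Our lower bound uses $b\ne0$, so the dependence on $K$ could be milder when $b=0$. Finally, we do not know whether $d$ times a polylogarithm of $dH/\epsilon$ suffices in Theorem~\ref{thm:general}.

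\appendix

\section{Proof of Results in Section~\ref{sec:reduction}}\label{app:reduction}

For $p\ge0$ define $U_p(x)=\inf_{r\ge p}\{V(r)+r\cdot x\}$. This function is finite and concave on $\RR^d_+$, and $U_p\ge U$. The next lemma lets us consider price increases only.

\begin{lemma}\label{lem:restrict}
Let $p\ge0$, $q=D(p)$ and $t\in[0,1]$. For every $x\ge0$ with $U(x)$ finite,
\[
U(x)-U(tx)\le V(p)+p\cdot x-U_p(tx).
\]
Moreover $U_p(tq)=U(tq)$, so equality holds at $x=q$.
\end{lemma}

\begin{proof}
For $r\in\RR^d$ we have $p\wedge r-tr=p+(1-t)r-p\vee r\le p-t(p\vee r)$. Combining this with $U(x)\le V(p\wedge r)+(p\wedge r)\cdot x$ and \eqref{eq:lattice} gives
\[
U(x)-V(r)-tr\cdot x\le V(p)+p\cdot x-\bigl[V(p\vee r)+t(p\vee r)\cdot x\bigr]\le V(p)+p\cdot x-U_p(tx).
\]
Take the supremum over $r$. At $x=q$ the inequality reads $U_p(tq)\le U(tq)$, and the reverse always holds.
\end{proof}

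\begin{proof}[\textbf{Proof of Theorem~\ref{thm:envelope}}]
Let $q=D(p)$ and $y=D(p^*)$. Write $\psi(t)=U(tq)$, let $g$ be its left derivative, and set $S=\psi(\theta)-\theta g(\theta)$. The function $g$ is non-increasing on $(0,1]$, and $tg(t)=R(tq)$ is concave.

\smallskip\noindent\textit{Step 1: consequence of (L1).} Let $x=\theta q+\xi y$, so that $x\le z$. Take $r\ge p$. Apply (L1) to $r\wedge p'$, and use \eqref{eq:lattice} and $p'-r\wedge p'=r\vee p'-r\ge0$:
\[
V(r)\ge V(r\vee p')+V(r\wedge p')-V(p')\ge V(r\vee p')+x\cdot(r\vee p'-r)-\xi\eta.
\]
Hence $V(r)+r\cdot x\ge U_p(\theta q)+\xi p'\cdot y-\xi\eta$. Taking the infimum over $r$ and using the concavity of $U_p$,
\begin{equation}\label{eq:up}
U_p(\theta q+uy)\ge U_p(\theta q)+u(p'\cdot y-\eta)\qquad(0\le u\le\xi).
\end{equation}

\noindent\textit{Step 2: a tangent inequality.} For $x\in Q$, the map $t\mapsto U(tx)$ is finite, concave and upper semicontinuous on $[0,1]$. It is therefore the integral of its left derivative $R(tx)/t$. So $C(x)=U(x)-U(\theta x)=\int_\theta^1R(tx)\,dt/t$ is concave on $Q$.

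Let $x_u=q+u(y-q)$ for small $u>0$. By this concavity and Lemma~\ref{lem:restrict},
\[
u\bigl(C(y)-C(q)\bigr)\le C(x_u)-C(q)\le u\,p\cdot(y-q)-\bigl[U_p(\theta x_u)-U_p(\theta q)\bigr].
\]
The point $\theta x_u$ is the midpoint of $(1-2u)\theta q$ and $\theta q+2u\theta y$. By concavity of $U_p$, Lemma~\ref{lem:restrict} and \eqref{eq:up}, the bracket is at least
\[
\tfrac12\bigl[\psi((1-2u)\theta)-\psi(\theta)\bigr]+u\theta(p'\cdot y-\eta).
\]
Divide by $u$ and let $u\downarrow0$ to get $C(y)\le C(q)+p\cdot(y-q)+\theta g(\theta)-\theta p'\cdot y+\eta$. Now $C(q)-p\cdot q=V(p)-\psi(\theta)$, and $h\Rev(p^*)\le C(y)$ by \eqref{eq:chord}. Thus
\begin{equation}\label{eq:tangent}
h\Rev(p^*)\le V(p)-S+(p-\theta p')\cdot y+\eta.
\end{equation}

\noindent\textit{Step 3: consequence of (L2).} Let $t'=t+\lambda h\le1$. Subtracting (L2) from $V(p^-)+t'q\cdot p^-\ge\psi(t')$ gives $q\cdot p^-\ge g(t')-\delta/(\lambda h)$. Also $\psi(t)\le S+tg(\theta)$ by concavity. Substituting both into (L2),
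\begin{equation}\label{eq:surplus}
V(p')\le V(p^-)\le S+t\bigl(g(\theta)-g(t')\bigr)+\frac{2\delta}{\lambda h}.
\end{equation}
Write $t'=(1-\mu)\theta+\mu$, where $0\le\mu\le2\lambda$. Concavity of revenue along the ray gives
\[
t'g(t')\ge(1-\mu)\theta g(\theta)+\mu g(1)=t'g(\theta)-\mu\bigl(g(\theta)-g(1)\bigr).
\]
So the middle term of \eqref{eq:surplus} is at most $2\lambda(g(\theta)-g(1))$. Next, $\psi(1)-\psi(\theta)\ge hg(1)$ and $p\cdot q\le g(1)$ give
\[
V(p)-S=\psi(1)-\psi(\theta)-p\cdot q+\theta g(\theta)\ge\theta\bigl(g(\theta)-g(1)\bigr).
\]
As $\theta\ge1/2$, we obtain $V(p')-S\le4\lambda(V(p)-S)+2\delta/(\lambda h)$. Equivalently,
\[
(1-4\lambda)(V(p)-S)\le V(p)-V(p')+\frac{2\delta}{\lambda h}.
\]
Since $V(p)\ge V(p')$ and $(1-4\lambda)^{-1}\le1+8\lambda\le2$, substitution into \eqref{eq:tangent} proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:cycle}}]
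By \eqref{eq:sub}, $V(p^{k+1})-V(\tilde p^k)\le D(p^{k+1})\cdot(\tilde p^k-p^{k+1})=(h/\theta)\Rev(p^{k+1})$. Let $\bar R$ be the average revenue in the statement. Since $V\ge0$,
\[
0\le\sum_{k=0}^{T-1}\bigl(V(p^k)-V(\tilde p^k)\bigr)\le V(0)+\frac{hT}{\theta}\bar R.
\]
Sum \eqref{eq:envelope} over the cycles. The linear terms add up to $(p^0-p^T)\cdot D(p^*)\le0$. Dividing by $hT$ and taking the supremum over $p^*$ gives
\[
\opt\le(1+8h)(\bar R/\theta+h\,\opt)+h\,\opt.
\]
Hence $\bar R\ge(1-h)(1-10h)\opt\ge(1-11h)\opt$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:welfare}}]
Let $m(t)=\sum_iD_i(t\one)$. By convexity, $m$ is non-increasing and $V(0)=V(\ub\one)+\int_0^{\ub}m(t)\,dt$. Also $m(t)\le\opt/t$ and $V(\ub\one)\le\opt$. Splitting the integral at $\ub/Z$, for any $Z\ge1$, gives
\[
V(0)\le\ub\,m(0)/Z+(1+\ln Z)\opt.
\]
For the first claim take $Z=H$. For the second, \eqref{eq:mono} and elasticity give $D_i(t\one)\ge D_i(te_i)\ge(1-Kt/\ub)D_i(0)$. At $t=\ub/(2K)$ this shows $\opt\ge\ub\,m(0)/(4K)$. Now take $Z=K$.
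\end{proof}

\section{Proof of Results in Section~\ref{sec:policy}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:ascend}}]
Let $p'$ be the output and $q=D(p)$. Note that $\theta+7a\le1$ and $a\le1/16$.

\smallskip\noindent\textit{Step 1: (L1).} Suppose $p'_i>p_i$, and let $r$ be the price vector just before the last increase of price $i$. The raising rule and \eqref{eq:noise} give
\[
(1+a)D_i(r)>(\theta+4a)(1-a)q_i+2\beta_i.
\]
From $r$ to $p'$, price $i$ rises by at most $s$ and no other price falls. By \eqref{eq:tick} and \eqref{eq:mono},
\[
D_i(p')\ge(1-a)D_i(r)-\beta_i>(\theta+4a)(1-3a)q_i\ge\theta q_i.
\]
Choose $\xi>0$ with $D_i(p')\ge\theta q_i+\xi$ for all such $i$. For any $r\in[p,p']$, the vector $p'-r$ is supported on these products. Then \eqref{eq:sub} gives $V(r)\ge V(p')+(\theta q+\xi\one)\cdot(p'-r)$, which is (L1) with $\eta=0$.

\smallskip\noindent\textit{Step 2: the comparison vector.} Let $t=\theta+7a=\theta+h^2$ and $m=tq+8\beta+\zeta\one/(d\ub)$. Let $p^-$ minimize $V(r)+m\cdot r$ on $[p,\ub\one]$. By \eqref{eq:lattice} and $V\ge0$, we have $V(r\wedge\ub\one)\le V(r)+V(\ub\one)$. So for every $r\ge p$,
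\[
V(p^-)+tq\cdot p^-\le V(r\wedge\ub\one)+m\cdot(r\wedge\ub\one)\le V(r)+tq\cdot r+\delta.
\]
By Lemma~\ref{lem:restrict}, the left side is at most $U(tq)+\delta$. Optimality of $p^-$ also gives $D_i(p^-)\ge m_i$ whenever $p_i^->p_i$. It remains to show that $p'\ge p^-$.

\smallskip\noindent\textit{Step 3: progress in every round.} Let $r$ be the current price vector, $\gamma_i=p_i^--r_i$ and $\gamma=\max_i\gamma_i$. Consider any $i$ with $\gamma_i>\max\{\gamma-s,0\}$. Then $p_i^->r_i\ge p_i$. Put $\bar p=p^-+(\gamma-\gamma_i)e_i$, where $0\le\gamma-\gamma_i<s$. We have $r\ge\bar p-\gamma\one$, with equality in coordinate $i$. By \eqref{eq:mono} and \eqref{eq:tick},
\[
D_i(r)\ge D_i(\bar p-\gamma\one)\ge D_i(\bar p)\ge(1-a)m_i-\beta_i.
\]
By \eqref{eq:noise},
\[
\widehat D_i(r)\ge(1-2a)m_i-2\beta_i>(\theta+5a)q_i+5\beta_i\ge(\theta+4a)\hat q_i+4\beta_i.
\]
So price $i$ rises by $s$ or reaches $\ub\ge p_i^-$. After the round, the largest shortfall is therefore at most $\max\{\gamma-s,0\}$. It is initially at most $\ub$, so $p'\ge p^-$ after $\lceil\ub/s\rceil$ rounds.
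\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Recall that $h=\epsilon/12$. Choose
\begin{align*}
\text{(i)}\quad&s=\frac{a\ub}{K},&\beta&=0,&T&=\Bigl\lceil\frac{5+\ln K}{h^2}\Bigr\rceil;\\
\text{(ii)}\quad&s=\frac{h^4\ub}{256HK},&\beta&=\frac{h^4}{256H}\,b,&T&=\Bigl\lceil\frac{2+\ln H}{h^2}\Bigr\rceil.
\end{align*}
In both cases elasticity implies \eqref{eq:tick}, and
\begin{equation}\label{eq:budget}
\ub\|\beta\|_1\le h^4\opt/128.
\end{equation}
With $\zeta=h^4\opt/16$, Proposition~\ref{prop:ascend} gives $(h,0,h^4\opt/4)$-lifts. By Lemma~\ref{lem:welfare}, Proposition~\ref{prop:cycle} applies, so some $p^k$ earns at least $(1-11h)\opt$. The policy uses at most $T(\lceil\ub/s\rceil+1)+1$ experiments.
\end{proof}

\section{Proof of Results in Section~\ref{sec:elasticity}}

\subsection{Proof of Theorem~\ref{thm:general}}

The seller observes subgradients of $V$ but not its values. We use the center-of-gravity method in the following standard form \citep[cf.][]{NOR}.

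\begin{lemma}\label{lem:cut}
Let $X\subset\RR^d$ be compact and convex, $G>\kappa>0$, and $n\ge3d\ln(G/\kappa)$. Suppose each query $x_k\in X$ returns a vector $g_k$ with $|g_k\cdot(x-x')|\le G$ for all $x,x'\in X$. One can choose $n$ queries adaptively so that
\[
\min_k g_k\cdot(x_k-x)\le\kappa\qquad\text{for all }x\in X.
\]
If each $g_k$ is a subgradient at $x_k$ of a convex function $f$, the answers determine a $\kappa$-minimizer of $f$ on $X$.
\end{lemma}

\begin{proof}
Work in the affine hull of $X$. Let $X_1=X$, let $x_k$ be the centroid of $X_k$, and set $X_{k+1}=\{x\in X_k:g_k\cdot(x_k-x)\ge0\}$. If some $g_k$ is constant on $X$ as a linear form, the inequality is trivial. Otherwise each cut keeps at most a fraction $1-1/e$ of the volume \citep{Grun}, so $X_{n+1}$ has less than a fraction $(\kappa/G)^d$ of the volume of $X$. If some $x$ violated the inequality, $X_{n+1}$ would contain $x+(\kappa/G)(X-x)$, a contradiction.

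By the minimax theorem, there are convex weights $\omega_k$ with $\sum_k\omega_kg_k\cdot(x_k-x)\le\kappa$ on $X$. By convexity, $\sum_k\omega_kx_k$ is a $\kappa$-minimizer.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
Rescale so that $\ub=1$, and let $h=\epsilon/12$.

\smallskip\noindent\textit{Step 1: lifts.} Set
\[
\lambda=\frac{h^2}{16H},\qquad\eta=\frac{h^2}{4H},\qquad\delta=\frac{\lambda h^3}{16H},\qquad\xi=\frac{\delta}{2d}.
\]
Given $p\in[0,1]^d$, observe $q=D(p)$ and put $z=\theta q+\xi\one$. An experiment at $r$ gives the subgradient $z-D(r)$ of $V(r)+z\cdot r$. By Lemma~\ref{lem:cut} with $G=3$, we find a $\xi\eta$-minimizer $p'$ on $[p,\one]$ in $O(dL)$ experiments. It satisfies (L1). For $r\ge p$, comparison with $r\wedge\one$ and $V(\one)=0$ give
\[
V(p')+\theta q\cdot p'\le V(r)+\theta q\cdot r+\xi d+\xi\eta.
\]
By Lemma~\ref{lem:restrict}, (L2) holds with $t=\theta$ and $p^-=p'$. Since $\eta+4\delta/(\lambda h)=h^2/(2H)$, Proposition~\ref{prop:cycle} and Lemma~\ref{lem:welfare} give the first bound.

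\smallskip\noindent\textit{Step 2: cuts in conversion rates.} Fix $p^*$ with $\Rev(p^*)\ge(1-h)\opt$, and let $y=D(p^*)$. Given $x\in\Delta$, use Lemma~\ref{lem:cut} to find an $(h^2/H)$-minimizer $p$ of $V(r)+x\cdot r$ on $[0,1]^d$. Compute its lift $p'$ as in Step 1, experiment at $\theta p'$, and let $c=p-\theta p'$. This takes $O(dL)$ experiments.

Since $V(p)-V(p')\le1$, Theorem~\ref{thm:envelope} gives
\[
h\Rev(p^*)\le V(p)-V(p')+c\cdot y+h^2/H.
\]
The choice of $p$ and \eqref{eq:sub} give
\[
V(p)-V(p')+c\cdot x\le V(\theta p')-V(p')+h^2/H\le(h/\theta)\Rev(\theta p')+h^2/H.
\]
If $\Rev(\theta p')<(1-5h)\opt$, then $\Rev(\theta p')/\theta\le(1-4h)\opt$, and the two displays imply
\[
c\cdot(y-x)\ge3h^2\opt-2h^2/H\ge h^2/H.
\]
Run Lemma~\ref{lem:cut} on $X=\Delta$ with answers $-c$, $G=2$ and $\kappa=h^2/(2H)$. The last inequality cannot hold at all of its $O(dL)$ queries. So one of the vectors $\theta p'$ earns at least $(1-5h)\opt$, and we return the best one. This gives the second bound.
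\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
We may take $d=n$ and $b=\one/n$, since further products can be given no demand and $b_i=0$.

\smallskip\noindent\textit{Step 1: the markets.} Let $w=1/(200n)$, $\tau=w/\ln(1+n)$ and $\phi(x)=\int_0^x\ln(1+nu)\,du$. Define levels $\ell_k=1+(2n-k)w\in[1,1.01]$ for $k=1,\dots,2n$. Each product is either \emph{premium}, with $\alpha_i=\ell_{k_i}$ for some $k_i$, or \emph{basic}, with $\alpha_i=1$. Writing $z$ for the total share of premium products, set
\[
U(q)=\sum_i\bigl(\alpha_iq_i-\tau\phi(q_i)\bigr)+z-\frac{z^2}2,\qquad V(p)=\max_{q\in\Delta}\{U(q)-p\cdot q\}.
\]
Our family consists of the markets with exactly one basic product.

As $U$ is continuous and strictly concave, $V$ is differentiable, $D(p)$ is the unique maximizer, and $U$ is the gross utility of $V$. Clearly $V\ge0$ and $V(3\cdot\one)=0$. With $\Phi(u)=\max_{x\ge0}\{ux-\tau\phi(x)\}$, Lagrangian duality gives
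\[
V(p-p_0\one)-p_0=\min_{u\in\RR,\;u_0\le p_0}\Bigl\{\sum_{\text{premium}}\Phi(\alpha_i+u-p_i)+\sum_{\text{basic}}\Phi(\alpha_i+u_0-p_i)+\frac{(1+u_0-u)^2}{2}-u_0\Bigr\}.
\]
Each term is a convex function of one variable or of a difference of two, so the objective is submodular. Partial minimization over a sublattice preserves submodularity \citep{Topkis}. Hence $V$ is a market. It is regular because
\[
R(q)=\sum_i\bigl(\alpha_iq_i-\tau q_i\ln(1+nq_i)\bigr)+z-z^2
\]
is concave.

To check elasticity, let $q=D(p)$ and $q'=D(p+se_i)$. Adding the two optimality inequalities gives
\[
s(q_i-q_i')\ge(\nabla U(q)-\nabla U(q'))\cdot(q'-q)\ge\tau\bigl(\phi'(q_i)-\phi'(q_i')\bigr)(q_i-q_i').
\]
So $q_i'+1/n\ge e^{-s/\tau}(q_i+1/n)$. The market is therefore $(K,b)$-elastic for every $K\ge3/\tau=600\,n\ln(1+n)$.

\smallskip\noindent\textit{Step 2: two facts about demand.} For some multiplier $\nu\ge0$, the vector $q=D(p)$ satisfies
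\[
\tau\ln(1+nq_i)=\bigl(\alpha_i-p_i-\nu+(1-z)\,\mathbb I\{i\text{ is premium}\}\bigr)^+.
\]
The left side is at most $w$. This gives the first fact:
\begin{equation}\label{eq:hidden}
j\text{ is premium and }\alpha_i-p_i\le\alpha_j-p_j-w\quad\Longrightarrow\quad D_i(p)=0.
\end{equation}
Second, if the basic product does not sell, \eqref{eq:chord} gives $\Rev(p)\le2.01z-z^2\le1.01$. In contrast, let $q$ split the market equally between the basic product and one premium product. The prices $\nabla U(q)\ge0$ induce $q$ and earn at least $5/4-w\ge1.245$. So $\opt\ge1$, and the revenue ratio is at most $0.82$ unless the basic product sells.

\smallskip\noindent\textit{Step 3: what experiments reveal.} Treat the final price as experiment $N+1$. Under $\mathbb P_0$, all products are premium and the $k_i$ are independent and uniform on $\{1,\dots,2n\}$. The law $\mathbb P_i$ is the same, except that product $i$ is basic.

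For the analysis, give product $i$ face-down cards $(i,1),\dots,(i,2n)$. Card $(i,k)$ is a \emph{hit} if $i$ is premium and $k=k_i$, and a \emph{miss} otherwise. A product is \emph{identified} once its hit is turned over. At an experiment $p$, card $(i,k)$ has score $\ell_k-p_i$. We turn over the face-down cards of unidentified products in decreasing order of score, with a fixed tie rule, until a hit appears, say with score $x$. We then turn over the remaining such cards with score above $x-w$. There is at most one of these per product.

Under $\mathbb P_0$, \eqref{eq:hidden} shows that all products still unidentified have zero demand. So $D(p)$ is the maximizer for the problem restricted to the identified products, and it is determined by the cards turned so far. Each new card is therefore a hit with conditional probability at least $1/(2n)$. An experiment thus turns at most $2n+n$ cards in expectation.

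Let $E_i$ be the event that cards $(i,1),\dots,(i,n)$ are all turned and are all misses. Counting cards gives $\sum_i\mathbb P_0(E_i)\le3(N+1)$.

Under $\mathbb P_i$, stop the process when $E_i$ occurs. Every experiment completed before then produces a hit and leaves card $(i,n)$ face down. Since $\alpha_i\le\ell_n$, product $i$ does not sell, by \eqref{eq:hidden}. Until $E_i$ occurs, the process therefore has the same law as under $\mathbb P_0(\cdot\mid k_i>n)$. Under $\mathbb P_0$ we have $E_i\subseteq\{k_i>n\}$, so $\mathbb P_i(E_i)=2\,\mathbb P_0(E_i)$.

Averaging over $i$, the basic product sells at the final price with probability at most $6(N+1)/n$. An expected ratio of $0.9$ requires $0.82+0.18\cdot6(N+1)/n\ge0.9$. Hence $N+1\ge2n/27\ge n/14$.
\end{proof}

\section{Proof of Results in Section~\ref{sec:ext}}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:noise}}]
Add $h^4/(256Hd)$ to each $\beta_i$ in the proof of Theorem~\ref{thm:main}. Conditions \eqref{eq:tick} and \eqref{eq:budget} still hold. Let $\ell=\ln(2dN/\pi)$. Apply Bernstein's inequality conditionally on the past, and take a union bound. With probability at least $1-\pi$, all measurements satisfy
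\[
|\widehat D_i-D_i|\le\sqrt{\frac{2D_i\ell}M}+\frac{2\ell}{3M}\le aD_i+\frac{2\ell}{aM}.
\]
This implies \eqref{eq:noise} once $M\ge512Hd\ell/(ah^4)$. Then some $p^k$ earns at least $(1-11h)\opt$. Measured revenues err by at most $a\,\opt+\ub\|\beta\|_1\le h\,\opt/2$, so the selected vector earns at least $(1-12h)\opt$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:capacity}}]
Let $h=\epsilon/12$ and $T=\lceil h^{-2}(1+\ub/B+\rho^2\ln(J+1))\rceil$. Since $V(0)\le\ub+B$, we have $V(0)\le h^2BT$. Run Ascend with $s=a\ub/K$ and $\beta=0$. By Proposition~\ref{prop:ascend}, it returns $(h,0,h^4B/4)$-lifts $\tilde p^k$. Start from $p^0=0$ and update
\[
p^{k+1}=\theta\tilde p^k+hA^\top\mu^k,\qquad\mu^k\ge0,\quad\|\mu^k\|_1\le B.
\]
These prices stay in $[0,\ub]^d$ because $\rho B\le\ub$.

Write $q^k=D(p^{k+1})$, and let $\langle\cdot\rangle$ denote the average over $k=0,\dots,T-1$. Choose $\mu^k/B$ by exponential weights on $J+1$ experts. Expert $j\le J$ gains $(Aq^k)_j-1$, and the last expert gains $0$. The gains lie in an interval of length $\rho$, so the regret is at most $\rho\sqrt{T\ln(J+1)/2}$ \citep[Theorem 2.2]{CBL}. With $\omega=\max\{0,\max_j\langle(Aq^k)_j\rangle-1\}$, this gives
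\begin{equation}\label{eq:hedge}
\bigl\langle\mu^k\cdot(Aq^k-\one)\bigr\rangle\ge B\omega-hB.
\end{equation}

Inequality \eqref{eq:envelope} is affine in $(\Rev(p^*),D(p^*))$ and holds trivially for selling nothing. It therefore holds for the revenue and mean conversion rates $y$ of any feasible plan. For such a plan,
\[
(p^k-\theta\tilde p^k)\cdot y\le(p^k-p^{k+1})\cdot y+h\|\mu^k\|_1.
\]
Let $X=\opt_A-\langle\|\mu^k\|_1\rangle\le B$ and $Y=\langle V(p^k)-V(\tilde p^k)\rangle/h\ge0$. Summing \eqref{eq:envelope} over the cycles gives $X\le(1+8h)Y+hB$.

Let $\Pi=\langle(p^{k+1}-A^\top\mu^k)\cdot q^k\rangle$. As in the proof of Proposition~\ref{prop:cycle}, \eqref{eq:sub} gives $Y\le hB+\Pi/\theta$. Therefore
\[
\Pi\ge(1-9h)(X-hB)^+-hB\ge X-11hB.
\]
Combining this with \eqref{eq:hedge} gives $\langle\Rev(p^{k+1})\rangle\ge\opt_A-12hB+B\omega$.

Post each of $p^1,\dots,p^T$ with probability $1/(T(1+\omega))$, and otherwise sell nothing. This plan is feasible. Since $B\ge\opt_A-\epsilon B$, it earns at least $\opt_A-\epsilon B$. The number of experiments is $O(TK/h^2)$.
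\end{proof}

\end{document}
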